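# Generalized Canonical Correlation Analysis with Rank-Deficient Loadings: Exact Identifiability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized canonical correlation analysis (GCCA) looks for a subspace shared by several views of the same entities. Its algebraic identifiability theory requires loading matrices of full column rank, so that every view contains the whole common subspace. This paper removes that requirement. For generic factors of arbitrary sizes, we determine the exact number of common subspaces consistent with the data. This gives a necessary and sufficient identifiability condition that can be tested by linear algebra. We also obtain a sharp closed-form threshold, a complete classification for views of equal size, and a deterministic condition that contains the known one. The common subspace can be identifiable even when the ranges of any two views meet only at the origin.

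**Index Terms:** Generalized canonical correlation analysis, multiview learning, identifiability, subspace intersection, Schubert calculus.

## 1 Introduction

Canonical correlation analysis [1] and its multiview generalization [2] extract what several feature representations of the same entities have in common. In the usual algebraic model, view $n$ records $K_n$ features of $I$ entities. It mixes $R$ common components with $L_n$ individual ones through a loading matrix.

For two views, identifiability of the common subspace was established in [3]. Sørensen, Kanatsoulis and Sidiropoulos [4] treated $N$ views and gave a rank condition under which the common subspace is the intersection of their ranges. They assumed loadings of full column rank, which forces $K_n\ge R+L_n$, and left the rank-deficient case open. The literature on joint and individual variation [5], [6], [7] and the recent tutorial [8] also recover the common subspace as an intersection of ranges.

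Several questions remain, to our knowledge, unanswered. First, a view with too few features contains only a piece of the common subspace, and it is unclear when such pieces determine the whole. Second, the problem is then nonlinear, so local uniqueness need not imply global uniqueness. Finally, it is not known how many extra views compensate for a given shortage of features.

We settle these questions for generic factors. Suppose that $L_n<K_n\le R+L_n<I$, which entails no loss of generality, and put

$$x_n=\frac{K_n-L_n}{R},\quad y_n=\frac{I-R-L_n}{I-R},\quad \kappa=\sum_{n=1}^N x_ny_n,\quad x=\max_n x_n,\quad y=\max_n y_n. \tag{1}$$

The conditions of [4] require $x_1=\dots=x_N=1$ and $\kappa\ge1$. Our results allow arbitrary $x_n$.

- Theorem 4.2 gives the exact number of solutions, and a necessary and sufficient condition for uniqueness, for all sizes.
- Theorem 4.4 shows that $\kappa\geq 1$ is necessary and $\kappa>\max\{1,x+y\}$ is sufficient. When $x+y\le1$, identifiability holds if and only if $\kappa>1$.
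- Theorem 4.7 lists all identifiable cases for views of equal size.

Theorem 4.1 adds a deterministic sufficient condition, which reduces to that of [4] for full-rank loadings.

The closest mathematical work concerns quiver representations. Local uniqueness is the vanishing of a generic homomorphism space, which Schofield [9] computes recursively. Assuming local uniqueness, Fei [10, Proposition 2.5] obtains a sufficient condition for global uniqueness by counting pairs of solutions; Appendix B starts from the same kind of count. In the exactly determined case $\kappa=1$, the relation between solution counts and determinants is due to Belkale [11]; see also [12]. We reduce the overdetermined case to that one by means of stresses, an idea from rigidity theory [13], [14] that has also been used for matrix completion [15].

**Notation:** Matrices are boldface and subspaces are italic. $\mathrm{Gr}(k,V)$ is the Grassmannian of $k$-dimensional subspaces of $V$. The annihilator $U^\perp$ refers to the bilinear form $\mathbf u^T\mathbf v$, and $D\otimes E$ is the span of the matrices $\mathbf d\mathbf e^T$ with $\mathbf d\in D$, $\mathbf e\in E$. Between matrices, $\otimes$ is the Kronecker product. We write $a_+=\max\{a,0\}$. *Generic* means outside a proper algebraic subset. The field is $\mathbb C$; real factors are treated in Section 5.

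## 2 GCCA model with rank-deficient loadings

The model of [4] is

$$\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\,\mathbf S^{(n)T},\qquad n=1,\dots,N, \tag{2}$$

where $\mathbf M\in\mathbb C^{I\times R}$, $\mathbf C^{(n)}\in\mathbb C^{I\times L_n}$, $\mathbf S^{(n)}\in\mathbb C^{K_n\times(R+L_n)}$, and each $[\mathbf M,\mathbf C^{(n)}]$ has full column rank. The sizes are known and $1\le R<I$. Write

$$V=\mathbb C^I,\qquad M=\operatorname{range}(\mathbf M),\qquad X_n=\operatorname{range}(\mathbf X^{(n)}).$$

After deleting dependent columns of $\mathbf X^{(n)}$, we have $K_n=\dim X_n\le R+L_n$. Set

$$J=I-R,\qquad d_n=K_n-L_n,\qquad e_n=J-L_n.$$

Call $U\in\mathrm{Gr}(R,V)$ *admissible* if it is the range of the shared factor in some factorization (2) of the same data, with the same sizes. This holds exactly when $\dim(U+X_n)\le R+L_n$ for all $n$, that is,

$$\dim(U\cap X_n)\ge d_n,\qquad n=1,\dots,N. \tag{3}$$

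We call $M$ *identifiable* if no other subspace is admissible. A view with $d_n\le0$ or $e_n\le0$ imposes no constraint and is discarded. Thus $x_n=d_n/R$ and $y_n=e_n/J$ lie in $(0,1]$.

An admissible subspace is *regular* if equality holds throughout (3). The true $M$ is regular exactly when the last $L_n$ columns of each $\mathbf S^{(n)}$ are independent, as they are generically. In that case

$$D_n=M\cap X_n,\qquad C_n=(M+X_n)/M,\qquad E_n=(M+X_n)^\perp$$

have dimensions $d_n$, $L_n$ and $e_n$. Here $E_n$ is the annihilator of $C_n$ in $M^\perp=(V/M)^*$. Generic factors give generic tuples $(D_n,E_n)_n$.

Let $\boldsymbol\Gamma^{(N)}$ be the coefficient matrix of the homogeneous system $\mathbf C^{(1)}\mathbf c_1=\mathbf M\mathbf a_n+\mathbf C^{(n)}\mathbf c_n$, $2\le n\le N$. The main theorem of [4] states that $M=\bigcap_nX_n$ if $\boldsymbol\Gamma^{(N)}$ and all $\mathbf S^{(n)}$ have full column rank.

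## 3 A partial intersection approach

In this section we study the solution set of (3). Fix a $p$-dimensional subspace $H$ of $\mathbb C^q$, and let $0\le j\le\min\{p,k\}$. The $k$-dimensional subspaces meeting $H$ in dimension at least $j$ form an irreducible Schubert variety of codimension $j(q-p-k+j)_+$. Consequently, if generic subspaces of dimensions $k_n$ are met in dimensions at least $j_n$ by some $p$-dimensional $H$, then

$$\sum_nj_n(q-p-k_n+j_n)_+\le p(q-p). \tag{4}$$

Let $\mathcal X=\prod_n\mathrm{Gr}(K_n,V)$, and let $\mathcal Y$ be the set of pairs $(U,X)\in\mathrm{Gr}(R,V)\times\mathcal X$ satisfying (3). This is an irreducible projective variety of dimension $\dim\mathcal X+RJ-\sum_nd_ne_n$. The regular pairs form a smooth dense open subset, and each of them arises from (2).

Let $\pi:\mathcal Y\to\mathcal X$ be the projection, with closed image $\mathcal W$. Denote the dimension of a generic fiber over $\mathcal W$ by $m$, and its cardinality by $\nu\in\{1,2,\dots,\infty\}$. Generic identifiability means $\nu=1$. We have

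$$\operatorname{codim}\mathcal W=RJ(\kappa-1)+m, \tag{5}$$

so $\kappa<1$ implies $\nu=\infty$.

At a regular pair $(M,X)$, a tangent vector to $\mathcal Y$ consists of linear maps $T:M\to V/M$ and $\xi_n:X_n\to V/X_n$ such that

$$\mathbf e^T(T\mathbf d)=\mathbf e^T(\xi_n\mathbf d)\qquad\text{for all }n,\ \mathbf d\in D_n,\ \mathbf e\in E_n. \tag{6}$$

This is the linearization of the condition that each addition map $M\oplus X_n\to V$ keep its rank. Hence

$$\ker d\pi=\{T: T(D_n)\subseteq C_n\text{ for all }n\}. \tag{7}$$

Choose coordinates in $M$ and $M^\perp$. Let $\mathbf A_n\in\mathbb C^{R\times d_n}$ and $\mathbf B_n\in\mathbb C^{J\times e_n}$ be bases of $D_n$ and $E_n$. Then (7) is the left kernel of

$$\boldsymbol\Psi(\mathbf A,\mathbf B)=[\mathbf A_1\otimes\mathbf B_1,\dots,\mathbf A_N\otimes\mathbf B_N].$$

By generic smoothness, $m=RJ-\operatorname{rank}\boldsymbol\Psi$ for generic $\mathbf A,\mathbf B$.

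The right kernel of $\boldsymbol\Psi$ carries global information. A *stress* is a tuple of $I\times I$ matrices with

$$\mathbf W_n\in D_n\otimes E_n,\qquad \sum_n\mathbf W_n=\mathbf 0.$$

The stresses form the annihilator of $\operatorname{im}d\pi$ in the cotangent space $\bigoplus_nX_n\otimes X_n^\perp$ of $\mathcal X$. Indeed, taking $T=0$ in (6) forces an annihilating tuple to have $\mathbf W_n\in D_n\otimes E_n$. Its value on $(\xi_n)$ is then $\langle\sum_n\mathbf W_n,T\rangle$, and every $T$ occurs.

A stress determines two subspaces

$$P=\sum_n\operatorname{range}(\mathbf W_n),\qquad Q=\bigcap_n\ker(\mathbf W_n),\qquad P\subseteq M\subseteq Q. \tag{8}$$

Let $D_n'$ and $E_n'$ be the images of $D_n$ in $M/P$ and of $E_n$ in $M^\perp/Q^\perp$. We call

$$R'=\dim(M/P),\quad J'=\dim(Q/M),\quad d_n'=\dim D_n',\quad e_n'=\dim E_n' \tag{9}$$

the *core sizes*. The next lemma, proved in Appendix A, shows that one generic stress removes all redundancy.

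**Lemma 3.1.** *Suppose that $\boldsymbol\Psi$ generically has full row rank. For generic $(D_n,E_n)_n$ and a generic stress, the core sizes depend only on the original sizes, and*

$$\bigoplus_nD_n'\otimes E_n'=(M/P)\otimes(M^\perp/Q^\perp). \tag{10}$$

*In particular, $\sum_nd_n'e_n'=R'J'$.*

## 4 Identifiability conditions for rank-deficient GCCA

### 4.1 A deterministic condition

A *configuration* $\mathcal U=(U;U_1,\dots,U_N)$ is a nonzero finite-dimensional space with $N$ subspaces. Its extreme slopes are

$$\mu^+(\mathcal U)=\max_{0\ne H\subseteq U}\frac{\sum_n\dim(H\cap U_n)}{N\dim H},\qquad \mu^-(\mathcal U)=\min_{G\subsetneq U}\frac{\sum_n\dim((U_n+G)/G)}{N\dim(U/G)}.$$

Let $\boldsymbol\Pi_H$ denote the orthogonal projector onto $H$ for any fixed Hermitian inner product on $U$. We have $\dim(H\cap U_n)\le\operatorname{tr}(\boldsymbol\Pi_H\boldsymbol\Pi_{U_n})$ and $\dim((U_n+G)/G)\ge\operatorname{tr}((\mathrm{Id}-\boldsymbol\Pi_G)\boldsymbol\Pi_{U_n})$. This gives the computable bounds

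$$\lambda_{\min}\Big(\tfrac1N\sum_n\boldsymbol\Pi_{U_n}\Big)\le\mu^-(\mathcal U)\le\mu^+(\mathcal U)\le\lambda_{\max}\Big(\tfrac1N\sum_n\boldsymbol\Pi_{U_n}\Big). \tag{11}$$

We apply the standard Harder–Narasimhan argument (see [16]) to $\mathcal D=(M;D_n)$ and $\mathcal C=(V/M;C_n)$. Suppose that $\mu^+(\mathcal C)<\theta<\mu^-(\mathcal D)$, and define

$$F(U)=\tfrac1N\sum_n\dim(U\cap X_n)-\theta\dim U.$$

For any $U\subseteq V$, put $G=U\cap M$ and $H=(U+M)/M$. Since $\dim(U\cap X_n)\le\dim(G\cap D_n)+\dim(H\cap C_n)$,

$$F(U)-F(M)\le-(\mu^-(\mathcal D)-\theta)\dim(M/G)-(\theta-\mu^+(\mathcal C))\dim H.$$

The right side is negative unless $U=M$. If $M$ is regular, every admissible $U$ has $F(U)\ge F(M)$. This proves the following result.

**Theorem 4.1.** *In (2), suppose that the last $L_n$ columns of each $\mathbf S^{(n)}$ are independent and that $\mu^+(\mathcal C)<\mu^-(\mathcal D)$. Then $M$ is identifiable. For every $\theta$ strictly between these slopes, $M$ is the unique maximizer of $F$.*

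For loadings of full column rank, $D_n=M$ and $\mu^-(\mathcal D)=1$. The hypothesis becomes $\bigcap_nC_n=0$, which is equivalent to full column rank of $\boldsymbol\Gamma^{(N)}$. We thus recover the condition of [4].

### 4.2 The exact generic condition

Suppose that $\boldsymbol\Psi$ generically has full row rank, so that $\dim\mathcal W=\dim\mathcal Y$. Let $\mathcal Y^1$ be a dense open set of regular pairs at which $\boldsymbol\Psi$ has full row rank and Lemma 3.1 applies. Remove from $\mathcal W$ its singular locus and $\pi(\mathcal Y\setminus\mathcal Y^1)$. What remains is a dense open set $\mathcal W^\circ$.

Fix $X\in\mathcal W^\circ$. At every point of its fiber, $d\pi$ is an isomorphism onto $T_X\mathcal W$. The fiber is therefore finite, say $M_1,\dots,M_k$. Moreover, *all the $M_i$ have the same stresses*, namely the annihilator of $T_X\mathcal W$. Choose a stress that is generic for each of them. By (8), $P\subseteq M_i\subseteq Q$ for all $i$.

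Put $X_n'=((X_n\cap Q)+P)/P$. Whenever $P\subseteq U\subseteq Q$,

$$\dim(U\cap X_n)=\dim(P\cap X_n)+\dim((U/P)\cap X_n').$$

Also $\dim(P\cap X_n)=d_n-d_n'$. Hence the subspaces $U_i=M_i/P$ are exactly the common points of the Schubert varieties

$$\Omega_n=\{U'\in\mathrm{Gr}(R',Q/P):\dim(U'\cap X_n')\ge d_n'\}. \tag{12}$$

By the modular law, $U_i\cap X_n'$ and $(U_i+X_n')^\perp$ are the spaces $D_n'$ and $E_n'$ belonging to $M_i$. Thus $\Omega_n$ is smooth at $U_i$, with conormal space $D_n'\otimes E_n'$. By (10), the varieties meet transversally at every common point, so $k$ is their intersection number.

Write $s_{d\times e}$ for the Schur function of the partition with $d$ parts equal to $e$. Schubert calculus [17, Section 9.4] identifies the intersection number as

$$\nu=k=\text{the coefficient of }s_{R'\times J'}\text{ in }\prod_ns_{d_n'\times e_n'}. \tag{13}$$

To decide whether this number is one, we use Belkale's argument [11]. For matrices $\mathbf A_n\in\mathbb C^{R'\times d_n'}$ and $\mathbf B_n\in\mathbb C^{J'\times e_n'}$ of the core sizes, define

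$$\Delta(\mathbf A,\mathbf B)=\det[\mathbf A_1\otimes\mathbf B_1,\dots,\mathbf A_N\otimes\mathbf B_N].$$

If $R'J'=0$, we set $\Delta=1$; in this case $\nu=1$. Let $\operatorname{rk}\Delta$ be the dimension of the span of the polynomials $\Delta(\cdot,\mathbf B)$.

Each such polynomial is multiplied by $\det(\mathbf G_n)^{e_n'}$ under $\mathbf A_n\mapsto\mathbf A_n\mathbf G_n$. The polynomials in $\mathbf A_n$ with this property form the irreducible $\mathrm{GL}_{R'}$-module of shape $d_n'\times e_n'$ [17, Chapters 8–9]. In addition, $\Delta$ is multiplied by $\det(\mathbf G)^{J'}$ when all $\mathbf A_n$ are replaced by $\mathbf G\mathbf A_n$. The multiplicity of $\det^{J'}$ in the tensor product of these modules is (13). Hence $\operatorname{rk}\Delta\le\nu$.

Conversely, let $\mathbf A^i$ represent the subspaces $U_i\cap X_n'$ of $U_i$, and let $\mathbf B^j$ represent the subspaces $(U_j+X_n')^\perp$ of $U_j^\perp$. By (10), $\Delta(\mathbf A^i,\mathbf B^i)\ne0$. For $i\ne j$, the pairing between $U_i$ and $U_j^\perp$ is nonzero but annihilates every $(U_i\cap X_n')\otimes(U_j+X_n')^\perp$. Therefore $\Delta(\mathbf A^i,\mathbf B^j)=0$, and $\operatorname{rk}\Delta\ge\nu$. We have proved our main theorem.

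**Theorem 4.2.** *Let the factors in (2) be generic, of arbitrary sizes. If the generic rank of $\boldsymbol\Psi$ is less than $RJ$, infinitely many subspaces are admissible. Otherwise their number is given by (13) and equals $\operatorname{rk}\Delta$. Consequently, $M$ is identifiable if and only if*

$$\begin{cases}\boldsymbol\Psi\text{ generically has full row rank},\\[2pt] \Delta(\mathbf A,\mathbf B)\,\Delta(\tilde{\mathbf A},\tilde{\mathbf B})=\Delta(\mathbf A,\tilde{\mathbf B})\,\Delta(\tilde{\mathbf A},\mathbf B)\ \text{ identically}.\end{cases} \tag{14}$$

### 4.3 A closed-form threshold

We next seek a condition involving only the ratios (1). It rests on the following estimate, proved in Appendix B.

**Lemma 4.3.** *If $\nu\ne1$, then $\operatorname{codim}\mathcal W\le RJ\,(x+y-1)_+$.*

Together with (5), this gives $\nu=1$ whenever $\kappa>\max\{1,x+y\}$. It also gives

$$x+y\le1\ \text{ and }\ \kappa\le1\quad\Longrightarrow\quad\mathcal W=\mathcal X, \tag{15}$$

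by the lemma if $\nu\ne1$, and by (5) if $\nu=1$.

Now let $x+y\le1$ and $\kappa=1$, and suppose for a contradiction that $\nu=1$. The generic $\boldsymbol\Psi$ is then invertible and the only stress is zero, so the core sizes are the original sizes. Theorem 4.2 gives $\Delta=f_1(\mathbf A)f_2(\mathbf B)$ for nonzero polynomials $f_1,f_2$. Exchanging the roles of $\mathbf A$ and $\mathbf B$ if necessary, assume $R\le J$.

Let $\mathcal Z$ be the set of triples $(\mathbf T,\mathbf A,\mathbf B)$ in which $\mathbf T\in\mathbb C^{J\times R}$ and all $\mathbf A_n$ have full column rank, and $\mathbf B_n^T\mathbf T\mathbf A_n=\mathbf 0$ for all $n$. It is a vector bundle over the set of pairs $(\mathbf T,\mathbf A)$. Thus $\mathcal Z$ is irreducible, and $f_1$ does not vanish identically on it. Since $\Delta$ vanishes on $\mathcal Z$, so does $f_2$.

However, every tuple $\mathbf B$ with blocks of full column rank occurs in $\mathcal Z$. To see this, we need an $R$-dimensional subspace of $\mathbb C^J$ meeting each $\ker\mathbf B_n^T$ in dimension at least $d_n$. Note that

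$$d_n=x_nR\le(1-y_n)J=\dim\ker\mathbf B_n^T.$$

If $R=J$, take the whole space. If $R<J$, this is an instance of (3) with sizes

$$\tilde R=R,\qquad \tilde J=J-R,\qquad\tilde d_n=d_n,\qquad\tilde e_n=e_n-(1-x_n)R\le y_n\tilde J.$$

After vacuous conditions are discarded, this instance satisfies the hypotheses of (15), so it always has a solution. Hence $f_2=0$, a contradiction. The next theorem collects these conclusions.

**Theorem 4.4.** *For generic factors in (2), $M$ is identifiable if*

$$\kappa>\max\{1,\,x+y\},$$

*and is not identifiable if $\kappa<1$. When $x+y\le1$, it is identifiable if and only if*

$$\sum_{n=1}^N(K_n-L_n)(I-R-L_n)>R(I-R).$$

### 4.4 Views of equal size

Assume now that $K_n=K$ and $L_n=L$, so that $x_n=x$, $y_n=y$ and $\kappa=Nxy$. Define

$$\tau_0=0,\qquad\tau_{j+1}=\frac1{N(1-\tau_j)},\qquad\mathcal E_N=\{\tau_j\}_j\cup\{1-\tau_j\}_j.$$

The recursion stops if it reaches $1$, which happens exactly when $N\le3$. The sequence is increasing, so $Nt(1-t)<1$ for all $t\in\mathcal E_N$. We use two published facts.

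**Lemma 4.5.**

(a) *[18] Let $t\in[0,1]$ satisfy $Nt(1-t)<1$. Then $Nt\cdot\mathrm{Id}$ is a sum of $N$ orthogonal projectors on some nonzero finite-dimensional space if and only if $t\in\mathcal E_N$.*

(b) *[16, Theorem 3.5] If the maximum defining $\mu^+(\mathcal U)$ is attained only at $H=U$, then $\sum_n\boldsymbol\Pi_{U_n}=N\mu^+(\mathcal U)\,\mathrm{Id}$ for some Hermitian inner product.*

In [18], the numbers $N\tau_j$ appear as the orbits of $0$ and $1$ under $\lambda\mapsto1+1/(N-1-\lambda)$.

Say that a configuration has *ratio* $z$ if $\dim U_n=z\dim U$ for all $n$. Subspaces inherit configurations by intersection, and quotients by taking images.

**Lemma 4.6.** *A generic configuration of ratio $z$ has a nonzero subspace of ratio $\mu^+$ and a nonzero quotient of ratio $\mu^-$. Moreover:*

(i) *either $\mu^+=z$, or $\mu^+\in\mathcal E_N$ and $N\mu^+(1-z)<1$;*

(ii) *either $\mu^-=z$, or $\mu^-\in\mathcal E_N$ and $Nz(1-\mu^-)<1$.*

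*Proof.* The function $H\mapsto\sum_n\dim(H\cap U_n)-N\mu^+\dim H$ is supermodular and nonpositive. Its zeros are therefore closed under sums, and there is a unique largest zero $H^+$. The dimensions of $H^+$ and of the $H^+\cap U_n$ are constructible functions of the configuration. They are thus constant on a dense open set, which can be taken invariant under permutations of the $U_n$. Since $H^+$ does not depend on the ordering, it has ratio $\mu^+$.

If $\mu^+>z$, then $U/H^+$ has ratio $z'<z$. Inequality (4) gives $N\mu^+(1-z')\le1$, whence

$$N\mu^+(1-\mu^+)<N\mu^+(1-z)<1.$$

Apply Lemma 4.5(b) to a minimal subspace attaining $\mu^+$. Lemma 4.5(a) then gives $\mu^+\in\mathcal E_N$.

The assertions about $\mu^-$ follow by passing to $(U^*;U_n^\perp)$, which has ratio $1-z$ and largest slope $1-\mu^-$. ∎

Call $t\in\mathcal E_N$ an *obstruction* if

$$Nx(1-t)<1\qquad\text{and}\qquad Nyt<1. \tag{16}$$

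Suppose first that $x+y>1$, $Nxy\ge1$, and there is no obstruction. The generic configurations $\mathcal D$ and $\mathcal C$ have ratios $x$ and $1-y$. Put $t=\mu^-(\mathcal D)$ and $s=\mu^+(\mathcal C)$, and assume $t\le s$.

Both alternatives in Lemma 4.6(ii) give $t>1-y$: the first because $x+y>1$, and the second because $Nx(1-t)<1\le Nxy$. Hence $s>1-y$, and part (i) gives $Nyt\le Nys<1$. This excludes $t=x$, so part (ii) makes $t$ an obstruction. The contradiction shows that $s<t$, and $M$ is identifiable by Theorem 4.1.

For the converse, a *morphism* $\mathcal U\to\mathcal U'$ is a linear map sending each $U_n$ into $U_n'$. Counting linear equations shows that a nonzero morphism exists if the two configurations have ratios $z,z'$ with $Nz(1-z')<1$. Considering its kernel and image shows that a nonzero morphism forces $\mu^-(\mathcal U)\le\mu^+(\mathcal U')$.

Let $t$ be an obstruction. Take the projectors from Lemma 4.5(a), and form the direct sum of their $N$ cyclic relabelings. The resulting configuration $\mathcal U$ has ratio $t$, and $\mu^\pm(\mathcal U)=t$ by (11). By (16), there are nonzero morphisms $\mathcal D\to\mathcal U$ and $\mathcal U\to\mathcal C$. Thus $\mu^-(\mathcal D)\le t\le\mu^+(\mathcal C)$, and

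$$N\mu^-(\mathcal D)\,(1-\mu^+(\mathcal C))\le Nt(1-t)<1.$$

There is consequently a nonzero morphism from the quotient of $\mathcal D$ to the subspace of $\mathcal C$ supplied by Lemma 4.6. It gives a nonzero element of (7), so $\nu=\infty$. With Theorem 4.4, this proves the classification.

**Theorem 4.7.** *Let the factors in (2) be generic, with $K_n=K$ and $L_n=L$ for all $n$.*

1. *If $x+y\le1$, then $M$ is identifiable if and only if $Nxy>1$.*
2. *If $x+y>1$, then $M$ is identifiable if and only if $Nxy\ge1$ and no $t\in\mathcal E_N$ satisfies (16).*

## 5 Discussion and examples

We first compare small and large numbers of views. Let $x,y<1$, so that the loadings are rank deficient and individual components are present. For $N=2$, the value $t=\frac12$ is always an obstruction. For $N=3$, we have $\mathcal E_3=\{0,\frac13,\frac12,\frac23,1\}$, and identifiability holds exactly when

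$$\min\{x,y\}\ge\tfrac12\qquad\text{and}\qquad\max\{x,y\}\ge\tfrac23.$$

In general, if $Nxy\ge1$, an obstruction satisfies $1-y<t<x$. It follows that none exists when $Nx(1-x)\ge1$ or $Ny(1-y)\ge1$.

Take $I=300$ and $R=L=100$, sizes discussed in [4]. The theorem there requires $K\ge200$ for every $N$. Theorem 4.7 gives the exact requirement:

| Number of views $N$ | 2 | 3 | 4 | 5 | 10 | 20 | 201 |
|---|---|---|---|---|---|---|---|
| Least identifying $K$ | 200 | 167 | 151 | 141 | 121 | 111 | 101 |

For $N=20$ and $K=111$, any two $D_n$ meet trivially, as do any two $C_n$. Hence any two observed ranges meet trivially, yet the views determine a 100-dimensional common subspace.

The threshold in Theorem 4.4 cannot be lowered for any rational $x,y\in(0,1]$ with $x+y>1$. Choose large $R,J$ with $xR$ and $yJ$ integral. Take $J-1$ views with $(d_n,e_n)=(xR,1)$, and $R-1$ views with $(d_n,e_n)=(1,yJ)$. Some rank-one map has its image in the $J-1$ hyperplanes $C_n$ of the first group and kills the $R-1$ lines $D_n$ of the second. By (7), $\nu=\infty$, although $\kappa=x(1-1/J)+y(1-1/R)$ tends to $x+y$.

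The second condition in (14) cannot be omitted, even when $\kappa>1$. Let $R=J=3$, with one view of type $(d_n,e_n)=(3,1)$, one of type $(1,3)$, and four of type $(1,1)$. Then $\kappa=10/9$. The first two views impose $X_2\subset U\subset X_1$. In $\mathbb P(X_1/X_2)\cong\mathbb P^3$, the others ask for a line meeting four generic lines. Thus $\nu=2$.

Finally, the criteria are unchanged for real data. The following is proved in Appendix C.

**Proposition 5.1.** *The subspace $M$ is the only real admissible subspace for Lebesgue-almost all real factors if and only if $\nu=1$.*

## 6 An algorithmic test for identifiability

Theorem 4.2 yields a three-step test whose only inputs are the sizes.

**Step 1:** Draw Gaussian $\mathbf A_n\in\mathbb C^{R\times d_n}$ and $\mathbf B_n\in\mathbb C^{J\times e_n}$. If $\operatorname{rank}\boldsymbol\Psi<RJ$, report "not identifiable."

**Step 2:** Draw a Gaussian element $(\mathbf Z_n)_n$ of the solution space of $\sum_n\mathbf A_n\mathbf Z_n\mathbf B_n^T=\mathbf 0$. The joint column space and joint row space of the matrices $\mathbf A_n\mathbf Z_n\mathbf B_n^T$ represent $P$ and $Q^\perp$. Compute the core sizes (9).

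**Step 3:** Draw Gaussian $\mathbf A,\tilde{\mathbf A},\mathbf B,\tilde{\mathbf B}$ of the core sizes. Report "identifiable" exactly when the equality in (14) holds.

In exact arithmetic the answer is correct with probability one, since each step can fail only on a proper algebraic subset. The test uses Gaussian elimination on matrices whose dimensions are at most $NRJ$, so its operation count is polynomial in $I$ and $N$.

## 7 Conclusion

We characterized generic identifiability of the GCCA common subspace for loadings of arbitrary rank. The characterization is exact for all sizes, and it has a closed form when the views have equal size or $x+y\le1$. These results concern noiseless data with known component counts. Efficient and noise-robust recovery throughout the identifiable range remains open.

## Appendix A: Proof of Lemma 3.1

The argument is a generic-rank dimension count in the spirit of [9]. Fix $M$. Over the open set of tuples $(D_n,E_n)_n$ where $\boldsymbol\Psi$ has full row rank, the stresses form a vector bundle. Its total space $\mathcal N$ is irreducible, and

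$$\dim\mathcal N=\sum_n\big[d_n(R-d_n)+e_n(J-e_n)+d_ne_n\big]-RJ. \tag{17}$$

On a dense open subset of $\mathcal N$, the core sizes and the ranks $w_n=\operatorname{rank}\mathbf W_n$ are constant. Put $g=\dim P=R-R'$ and $h=\dim Q^\perp=J-J'$. We bound the dimension of this subset by choosing its data in another order.

1. The subspaces $P\subseteq M$ and $Q^\perp\subseteq M^\perp$ contribute $gR'+hJ'$ parameters.
2. Choose $\mathbf W_n\in P\otimes Q^\perp$ of ranks $w_n$, with ranges spanning $P$ and with sum zero. The tangent space to the rank-$w_n$ matrices at $\mathbf W_n$ contains $\operatorname{range}(\mathbf W_n)\otimes Q^\perp$. The summation map is therefore a submersion, and this choice contributes $\sum_nw_n(g+h-w_n)-gh$ parameters.
3. The subspaces $D_n\supseteq\operatorname{range}(\mathbf W_n)$ and $E_n\supseteq\operatorname{range}(\mathbf W_n^T)$ contribute $(d_n-w_n)(R-d_n)+(e_n-w_n)(J-e_n)$ parameters for each $n$.

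The total is at least (17). Rearranging gives

$$\sum_n(d_n-w_n)(e_n-w_n)+(R'+J')\Big(\sum_nw_n-g-h\Big)\le R'J'. \tag{18}$$

Take rank factorizations $\mathbf W_n=\mathbf F_n\mathbf H_n^T$. The matrices $\mathbf F=[\mathbf F_1,\dots,\mathbf F_N]$ and $\mathbf H=[\mathbf H_1,\dots,\mathbf H_N]$ have ranks $g$ and $h$, and $\mathbf F\mathbf H^T=\mathbf 0$. Hence $g+h\le\sum_nw_n$. Also $d_n'\le d_n-w_n$ and $e_n'\le e_n-w_n$. Thus (18) implies $\sum_nd_n'e_n'\le R'J'$.

On the other hand, the spaces $D_n\otimes E_n$ span $M\otimes M^\perp$. Their images $D_n'\otimes E_n'$ therefore span the right side of (10), which has dimension $R'J'$. The sum must be direct. ∎

## Appendix B: Proof of Lemma 4.3

Assume that $\nu\ne1$ and $c=\operatorname{codim}\mathcal W>0$. We show that $c\le RJ(x+y-1)$.

**Counting second solutions.** By $\mathrm{GL}(V)$-invariance we may fix $M$. Let $\mathcal Y_M$ be the variety of $X$ for which $M$ is regular. Its dimension is

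$$\dim\mathcal Y_M=\sum_n\big[d_n(R-d_n)+L_n(I-K_n)\big].$$

The nonregular pairs meet a generic fiber of $\pi$ in dimension less than $m$, and miss it if $m=0$. Hence, for generic $X\in\mathcal Y_M$, the regular admissible subspaces $\tilde M\ne M$ form a nonempty set of dimension $m$.

Stratify the pairs $(\tilde M,X)$ by the dimensions of $G=M\cap\tilde M$ and of the $G\cap X_n$. Some stratum dominates $\mathcal Y_M$ and has dimension at least $\dim\mathcal Y_M+m$. On this stratum write

$$g=\dim G,\qquad r=R-g\ge1,\qquad h=J-r\ge 0,$$

$$u_n=\dim(G\cap X_n),\qquad r_n=d_n-u_n,\qquad v_n=(e_n-r+r_n)_+.$$

The image of $\tilde M\cap X_n$ in $V/M$ has dimension $r_n$. It lies in $C_n$ and in the $r$-dimensional space $H=(M+\tilde M)/M$. Thus $0\le r_n\le\min\{r,L_n\}$, and consequently $v_n\le h$.

The choice of $\tilde M$ contributes $r(I-r)=RJ-gh$ parameters. Given $\tilde M$, choose $G\cap X_n$, then $M\cap X_n$ and $\tilde M\cap X_n$, and finally $X_n$. The last of these contains the sum of the preceding two, which has dimension $d_n+r_n$. These choices contribute at most

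$$u_n(g-u_n)+2r_n(R-d_n)+(L_n-r_n)(I-K_n)$$

parameters. Comparing dimensions, and using $I-K_n=R-d_n+e_n$, we obtain

$$m+\sum_n\big[u_n(r-r_n)+r_ne_n\big]\le RJ-gh.$$

By (5), it follows that

$$c\le\sum_nu_n(e_n-r+r_n)-gh\le\sum_nu_nv_n-gh. \tag{19}$$

Since $c>0$, $u_n\le g$ and $v_n\le h$, both $g$ and $h$ are positive.

**Two constraints from genericity.** The stratum dominates $\mathcal Y_M$, so (4) applies to $G$ and the $D_n$ in $M$. It also applies to $H$ and the $C_n$ in $V/M$. This gives

$$\sum_nu_n(r-r_n)\le gr,\qquad\sum_nr_nv_n\le rh.$$

Normalize by setting

$$a_n=\frac{u_n}g,\quad b_n=\frac{v_n}h,\quad t_n=\frac{r_n}r,\quad\rho=\frac rR,\quad\sigma=\frac rJ,\quad\omega=\sum_na_nb_n.$$

Then $a_n,b_n,t_n\in[0,1]$ and $\rho,\sigma\in(0,1)$. Our inequalities become

$$\sum_na_n(1-t_n)\le1,\qquad\sum_nb_nt_n\le1, \tag{20}$$

$$0<\frac c{RJ}\le(1-\rho)(1-\sigma)(\omega-1). \tag{21}$$

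As $a_nb_n\le a_n(1-t_n)+b_nt_n$, we have $1<\omega\le2$.

**A scalar inequality.** We use the identity

$$[(1-\rho)a+\rho t]\,[(1-\rho)t+\rho a]=at+\rho(1-\rho)(a-t)^2.$$

Since $(1-\rho)a_n+\rho t_n=x_n\le x$, it implies

$$a_nt_n\le x\,[(1-\rho)t_n+\rho a_n].$$

If $b_n>0$, then $(1-\sigma)b_n+\sigma(1-t_n)=y_n\le y$, and the same identity gives

$$b_n(1-t_n)\le y\,[(1-\sigma)(1-t_n)+\sigma b_n].$$

This also holds when $b_n=0$. Multiply the two inequalities by $b_n$ and $a_n$ respectively, add them, and sum over $n$. By (20),

$$\omega\le x(1-\rho)+y(1-\sigma)+(x\rho+y\sigma)\,\omega.$$

Equivalently,

$$(\omega-1)(1-x\rho-y\sigma)\le x+y-1. \tag{22}$$

If $(1-\rho)(1-\sigma)\le1-x\rho-y\sigma$, then (21) and (22) finish the proof. Otherwise

$$\rho\sigma>(1-x)\rho+(1-y)\sigma\ge(2-x-y)\min\{\rho,\sigma\}.$$

Hence $\max\{\rho,\sigma\}>2-x-y$, and so $(1-\rho)(1-\sigma)<x+y-1$. Now (21) and $\omega\le2$ finish the proof. ∎

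## Appendix C: Proof of Proposition 5.1

Almost all real factors are generic, which settles the case $\nu=1$. If $\nu=\infty$, the real map $\pi$ has a differential of constant positive nullity near a generic real pair. The constant rank theorem then gives infinitely many real admissible subspaces.

Let $1<\nu<\infty$. We use the following result [19], [20]: for any Schubert problem on a Grassmannian whose codimensions sum to the dimension of the Grassmannian, there are real flags for which the intersection is transversal and all its points are real. This property persists under small real perturbations of the flags.

Choose a real pair $(M,X)$ with $X\in\mathcal W^\circ$, and a generic real stress. Choose a real decomposition $V=P\oplus V'\oplus V''$ with $Q=P\oplus V'$. For $\mathbf G_n\in\mathrm{GL}(V')$, extended by the identity, put $\tilde X_n=\mathbf G_nX_n$. This preserves $X_n\cap P$ and replaces $\Omega_n$ in (12) by $\mathbf G_n\Omega_n$.

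Since the intersection number is positive, these translates always meet. Thus $\tilde X\in\mathcal W$ for all $(\mathbf G_n)$, and $\tilde X\in\mathcal W^\circ$ on a nonempty Zariski open set. By the quoted result, we can choose real $(\mathbf G_n)$ in this set such that all $\nu$ admissible subspaces of $\tilde X$ are real.

At each of them, $\pi$ is a local analytic isomorphism onto $\mathcal W$ that commutes with complex conjugation. All nearby real points of $\mathcal W$ therefore also have $\nu$ real admissible subspaces. Identifiability thus fails on a nonempty open set of real factors. ∎
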